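\documentclass[a4paper,10pt,onecolumn]{article}
\usepackage{amsmath,amssymb,amsthm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{remark}{Remark}
\DeclareMathOperator{\re}{Re}
\DeclareMathOperator{\im}{Im}
\DeclareMathOperator{\sat}{sat}

\title{\LARGE\bf Closed-form gains for router management with multiple time-delays: decay rate and global stability}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
This paper deals with one congested router shared by TCP ({\it Transmission Control Protocol}) sources with different forward and backward delays. Ariba, Gouaisbaut and Labit regulate it by a structured state feedback, whose gains are sought through a bilinear matrix inequality certifying the linearized fluid model. We give closed-form gains that stabilize this model for any number of sources, capacity and delays. The decay rate is at least $1/(10\tau_{\max})$, where $\tau_{\max}$ is the largest round trip time. For equal round trip times, no gains achieve more than $3/\tau_{\max}$. If the drop probabilities are clipped to small enough intervals, depending on the network, the same feedback globally stabilizes the nonlinear model with queue-dependent delays and an unbounded buffer. A nonlinear variant of the law, with a possibly smaller gain, has an explicit clipping level whenever each forward delay is shorter than the round trip propagation time.
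\end{abstract}

\section{INTRODUCTION}

A router running an AQM ({\it Active Queue Management}) scheme drops or marks packets early, so that TCP sources slow down before the queueing delay becomes large. Each source reacts after its own RTT ({\it Round Trip Time}), which itself depends on the queue. In the fluid models of \cite{Mis00}, \cite{Low02}, designing an AQM is therefore a nonlinear control problem with several state-dependent delays.

Most designs freeze the delays and linearize. Heterogeneous sources are treated in this way by Nyquist arguments in \cite{Low02}, \cite{Vin02}, \cite{Han04}, and by a feedback with memory, forward delays being neglected, in \cite{Kim06}. Our starting point is the work of Ariba, Gouaisbaut and Labit \cite{Ari09}, who keep the forward delays and compute the drop probability of each source from its own rate and the queue length. Their main result (Theorem 2 of \cite{Ari09}) states that the linearized loop is stable if a bilinear matrix inequality, whose size grows with the number of sources, is satisfied. It provides neither a guarantee of feasibility nor a decay rate. Matrix inequality methods have since been developed further for AQM \cite{Ari09b}, for multiclass traffic with saturation \cite{ElF19} and for general static feedback \cite{Bar17}, but they remain tests to be run on each instance. The recent conditions of \cite{Pra25}, \cite{Gup26} are explicit, but they are local and assume constant RTTs. The stability of the queue under fixed windows is studied, in a finer model, in \cite{Jac08}, \cite{Tan10}.

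Less is known about the nonlinear dynamics. The analyses of TCP/AQM in \cite{Hol01}, \cite{Mic06} concern homogeneous sources. Global results with heterogeneous constant delays exist for other protocols, such as rate controllers with static prices \cite{Yin06} and RCP \cite{Voi18}. We know of no global result for the model of \cite{Low02} with heterogeneous queue-dependent delays, and of no memoryless design for it whose decay rate is uniform in the number of sources and in their windows.

This paper provides both, for a single router. Closed-form gains give the linearized system of \cite{Ari09} the decay rate $1/(10\tau_{\max})$ on every network (Theorem \ref{th1}). For equal RTTs, no other gains improve this rate by more than a factor $30$ (Theorem \ref{th2}). Clipped to small enough intervals, the same feedback makes the nonlinear model with an unbounded buffer globally asymptotically stable, with the same asymptotic rate (Theorem \ref{th3}). A nonlinear law using the same measurements does so under one explicit scalar condition on its gain and clipping level (Theorem \ref{th4}). If each forward delay is at most half of the round trip propagation time, this condition is met by absolute constants, and the asymptotic rate is at least $1/(20\tau_{\max})$.

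Section 2 sets up the model. Section 3 treats the linearized loop and Section 4 the nonlinear one. Section 5 returns to the example of \cite{Ari09}.

\section{NETWORK DYNAMICS}

A router of capacity $C$ serves $N$ sources. Source $i$ has $\eta_i>0$ sessions with window $W_i$, a round trip propagation time $T_i>0$ and a constant forward delay $\tau_i^f\in[0,T_i]$. Let $b$ be the queue length and $q=b/C$ the queueing delay. The RTT is $R_i(t)=T_i+q(t)$ and the rate of a session is $x_i=W_i/R_i$. The drop probability $p_i$ is perceived by the source as $\tilde p_i(t)=p_i(t-R_i(t)+\tau_i^f)$. The model of \cite{Low02}, \cite{Ari09}, with the constraint $q\ge0$ made explicit, reads
\begin{equation}\label{NL}
\left\{\begin{aligned}
\dot W_i(t)&=x_i(t-R_i(t))\Big[\frac{1-\tilde p_i(t)}{W_i(t)}-\frac{W_i(t)}{2}\,\tilde p_i(t)\Big],\\
\dot q(t)&=y(t)\ \text{ if } q(t)>0,\qquad \dot q(t)=\max\{y(t),0\}\ \text{ if } q(t)=0,\\
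y(t)&=\frac1C\sum_i\eta_ix_i(t-\tau_i^f)-1 .
\end{aligned}\right.
\end{equation}
Initial data are bounded continuous functions on $(-\infty,0]$ with $W_i>0$ and $q\ge0$. Solutions are locally Lipschitz for $t\ge0$ and satisfy \eqref{NL} almost everywhere, and $\dot q$ always denotes the right-hand side in \eqref{NL}. For the continuous laws used below, local existence follows from Schauder's theorem, since reflection at $q=0$ is a continuous map. Uniqueness is not needed, as our statements apply to every maximal solution.

An operating point is given by $q_0>0$ and rates $x_{i0}>0$ with $\sum_i\eta_ix_{i0}=C$. We set
\begin{gather*}
\tau_i=T_i+q_0,\qquad \tau_i^b=\tau_i-\tau_i^f,\qquad W_{i0}=x_{i0}\tau_i,\qquad p_{i0}=\frac{2}{2+W_{i0}^2},\\
\rho_i=\eta_ix_{i0}/C,\qquad \theta_i=\tau_i^f/\tau_i,\qquad \alpha_i=p_{i0}W_{i0}.
\end{gather*}
Thus $\sum_i\rho_i=1$, $\theta_i\in[0,1]$ and $0<\alpha_i<1$. With $\delta$ denoting deviations from the operating point, the structured feedback of \cite{Ari09} is
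\begin{equation}\label{SF}
p_i(t)=p_{i0}+k_{1i}\,\delta x_i(t-\tau_i^f)+k_{2i}\,\delta b(t).
\end{equation}
We write its gains, without loss of generality, as $k_{1i}=\kappa_ip_{i0}\tau_i$ and $k_{2i}=\beta_ip_{i0}x_{i0}/C$.

We use the state $X=(w_1,\dots,w_N,u)$, where $w_i=W_i/W_{i0}-1$ and $u=q-q_0$. To first order $\delta x_i/x_{i0}=w_i-u/\tau_i$, and \eqref{NL}, \eqref{SF} become
\begin{gather}
\tau_i\dot w_i=-\alpha_iw_i-\phi_i,\qquad
\dot u(t)=\sum_i\rho_i\Big(w_i-\frac{u}{\tau_i}\Big)(t-\tau_i^f),\label{L1}\\
\phi_i(t):=\frac{\delta p_i(t-\tau_i^b)}{\alpha_i}
=\kappa_i\Big(w_i-\frac{u}{\tau_i}\Big)(t-\tau_i)+\beta_i\frac{u(t-\tau_i^b)}{\tau_i}.\label{L2}
\end{gather}
This is the interconnected system (6) of \cite{Ari09} in other coordinates. Indeed, the coefficients defined there satisfy $a_i=-\alpha_i/\tau_i$, $f_i=-x_{i0}/(C\tau_i)$, $h_i=-a_if_i$ and $e_i=-1/(p_{i0}\tau_i^2)$.

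Put $D_i(z)=z+\alpha_i+\kappa_ie^{-z}$. Eliminating the $w_i$ gives the characteristic function
\begin{equation}\label{char}
\begin{aligned}
\Delta(s)&=\prod_i\frac{D_i(s\tau_i)}{\tau_i}\cdot\sum_i\frac{\rho_i}{\tau_i}\Phi_i(s\tau_i),\\
\Phi_i(z)&=z+\frac{(z+\alpha_i)e^{-\theta_iz}+\beta_ie^{-z}}{D_i(z)} .
\end{aligned}
\end{equation}
For zero gains it reduces to
\begin{equation}\label{open}
\Delta_0(s)=Q(s)\prod_i\Big(s+\frac{\alpha_i}{\tau_i}\Big),\qquad
Q(s)=\sum_i\frac{\rho_i}{\tau_i}\big(s\tau_i+e^{-s\tau_i^f}\big).
\end{equation}
We recall that if all characteristic roots of a linear retarded system satisfy $\re s<-\sigma$, then its solution operator and its fundamental solution are $O(e^{-\sigma't})$ for some $\sigma'>\sigma$ \cite{Hal93}.

\section{STABILIZATION AND DECAY RATE: DESIGN OF THE GAINS}

To keep the sum in \eqref{char} away from zero, we place all its terms in one half-plane. This device goes back to \cite{Vin02} and \cite{Low02}. Here it is applied to the left of the imaginary axis as well, through the following lemma. Let $\ell(z)=(3\re z+4\im z)/5$, so that $|\ell(z)|\le|z|$.

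\begin{lemma}\label{half}
If $\theta\in[0,1]$, $\re z\ge-1/10$ and $\im z\ge0$, then $\ell(z+e^{-\theta z})\ge3/10$.
\end{lemma}
\begin{proof}
Let $r=e^{-\theta\re z}$ and $\psi_0=\arctan(3/4)$. Since $\im z\ge\theta\im z$,
\[
5\ell(z+e^{-\theta z})\ge3\re z+f(r),\qquad f(r)=\min_{\psi\ge0}\big[4\psi-5r\sin(\psi-\psi_0)\big].
\]
The function $f$ is concave and $f(0)=0$. For $r\ge1$ the minimum is attained at $\psi=\psi_0+\arccos\frac4{5r}$, so that
\[
f(r)=4\psi_0+4\arccos\tfrac4{5r}-\sqrt{25r^2-16}.
\]
Hence $f(1)=2.148\ldots$ and $f(e^{1/10})=1.807\ldots$ If $\re z\le0$, then $r\in[1,e^{1/10}]$ and $3\re z+f(r)\ge-0.3+1.8$. If $\re z\ge0$, then $r\le1$ and $\re z\ge1-r$, so $3\re z+f(r)\ge3(1-r)+2r\ge2$.
\end{proof}

We choose $\kappa_i=\beta_i=\kappa$, that is
\begin{equation}\label{gains}
k_{1i}=\kappa\,p_{i0}\tau_i,\qquad k_{2i}=\kappa\,\frac{p_{i0}x_{i0}}{C},\qquad 0\le\kappa\le\frac15 .
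\end{equation}
With this ratio, \eqref{SF} reacts to the first order variation of $x_i(t-\tau_i^f)R_i(t)$, which is the router's estimate of the window. Then
\[
\Phi_i(z)=z+e^{-\theta_iz}+\frac{\kappa e^{-z}(1-e^{-\theta_iz})}{D_i(z)} .
\]
Define
\begin{equation}\label{rate}
\sigma_\kappa=\min_i\frac{\min\{1/5,\ \alpha_i+\kappa\}}{2\tau_i}\ \ge\ \frac{\kappa}{2\tau_{\max}},
\end{equation}
and let $\re s\ge-\sigma_\kappa$, $\im s\ge0$ and $z=s\tau_i$. As $\re z\ge-1/10$, we have for all $\theta\in[0,1]$
\[
|1-e^{-\theta z}|\le|z|\int_0^1e^{t/10}dt\le1.052\,|z|.
\]
As $\re z\ge-(\alpha_i+\kappa)/2$, we also have $|z+\alpha_i+\kappa|\ge|z|$. Therefore $|D_i(z)|\ge(1-1.052\kappa)|z|$. Since $D_i(0)>0$, it follows that $D_i(z)\ne0$ and
\[
\Big|\frac{\kappa e^{-z}(1-e^{-\theta_iz})}{D_i(z)}\Big|\le\frac{0.2\times1.106\times1.052}{1-0.2\times1.052}<0.295 .
\]
Lemma \ref{half} now gives $\ell(\Phi_i(s\tau_i))>0$ for every $i$, whence $\Delta(s)\ne0$. The case $\im s\le0$ follows by conjugation. We have proved the following theorem.

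\begin{theorem}\label{th1}
For any number of sources, capacity, delays and operating point, the gains \eqref{gains} place all characteristic roots of \eqref{L1}--\eqref{L2} in $\re s<-\sigma_\kappa$. In particular, for $\kappa=1/5$ they all satisfy $\re s<-1/(10\tau_{\max})$.
\end{theorem}

\begin{remark}
The value $\kappa=0$ is allowed, so stabilizing gains always exist and the real issue is speed. By \eqref{open}, the open loop has the roots $-\alpha_i/\tau_i$, with $\alpha_i<2/W_{i0}$. For large windows, the feedback thus gains a factor of the order of the window of the source with the longest RTT.

Per-source measurements are needed for this. If two sources have the same $\tau_i$ and $x_{i0}$, then \eqref{L1} has a solution with $u=0$ and $\phi=0$ in which their windows deviate in opposite directions like $e^{-\alpha_it/\tau_i}$. An AQM that sees only the queue and the aggregate rate cannot detect this mode.
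\end{remark}

We next ask how much faster other gains could be. Such limits are known for scalar delay equations (see \cite{Fue22}), but here $2N$ gains are free and we want a bound independent of $N$. Let the $\kappa_i$ and $\beta_i$ be arbitrary real numbers. Choose the time unit so that $\tau_{\min}=1$, and put $\sigma=1+2\tau_{\max}$ and $H=N\tau_{\max}$. Suppose that $\Delta$ has no zero in $\re s\ge-\sigma$. We derive a contradiction.

By \eqref{char}, $\Delta(s)$ is the sum of $s^{N+1}$ and of terms $P(s)e^{-hs}$ with $\deg P\le N$ and $0\le h\le H$. Hence $G(s)=e^{-Hs}\Delta(-\sigma-s)/\Delta(-\sigma+s)$ is analytic and bounded in $\re s\ge0$, and it has modulus $1$ on the imaginary axis. By the Phragm\'en--Lindel\"of principle, $|G|\le1$. So $\re(G'/G)\le0$ on the axis, which means that
\begin{equation}\label{pos}
\re\frac{\Delta'}{\Delta}(-\sigma+j\omega)\ge-\frac H2\qquad(\omega\in\mathbb R).
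\end{equation}
The function $\Delta'/\Delta$ is analytic and $O(1/|s|)$ in $\re s\ge-\sigma$. By the Paley--Wiener theorem it is the Laplace transform of a real function $\xi$ with $e^{\sigma t}\xi\in L^2(0,\infty)$. Let
\[
A(t)=1-3t+2t^3=(1-t)(1-2t-2t^2).
\]
The function $A(|t|)$, extended by zero outside $[-1,1]$, is the autocorrelation of $\sqrt{12}\,(t-\frac12)\mathbf 1_{[0,1]}(t)$. Its Fourier transform is thus nonnegative, with integral $2\pi$. Parseval's identity and \eqref{pos} give
\begin{equation}\label{pars}
\int_0^1\xi(t)e^{\sigma t}A(t)\,dt\ge-\frac H2 .
\end{equation}

On $(0,1)$, however, $\xi$ does not depend on the gains. Indeed, each gain in \eqref{char} is multiplied by some $e^{-s\tau_i}$ with $\tau_i\ge1$. Hence $\Delta'/\Delta-\Delta_0'/\Delta_0=O(|e^{-s}|/|s|)$ for large $\re s$, and the inverse transform of this difference vanishes on $(0,1)$.

Write $Q(s)=s(1+\hat F(s))$, where $\hat F$ is the Laplace transform of the nondecreasing function $F(t)=\sum_{i:\,\tau_i^f\le t}\rho_i/\tau_i\in[0,1]$. Expanding $\log(1+\hat F)$, we obtain on $(0,1)$
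\[
\xi(t)=\sum_ie^{-\alpha_it/\tau_i}+\xi_0(t),\qquad
\xi_0(t)=1-t\sum_{n\ge1}\frac{(-1)^{n+1}}{n}F^{*n}(t).
\]
The convolution powers $F^{*n}$ are nonnegative and nondecreasing in $t$, so $F^{*(n+1)}(t)\le tF^{*n}(t)$. The alternating series therefore has its sum in $[0,1]$, and $1-t\le\xi_0(t)\le1$.

We bound the two parts of the integral in \eqref{pars}. First,
\[
J(x):=\int_0^1e^{xt}A(t)\,dt=-\sum_{n\ge1}\frac{3n\,x^n}{n!\,(n+1)(n+2)(n+4)},
\]
and integration by parts gives $J(2)=-1/2$. As $J(x)/x$ decreases for $x>0$, we have $J(x)\le-x/4$ for $x\ge2$. Since $\sigma-\alpha_i/\tau_i\ge2\tau_{\max}$, the $N$ exponentials contribute at most $-H/2$.

Second, $A$ is positive on $[0,t_*)$ and negative on $(t_*,1)$, where $t_*=(\sqrt3-1)/2$. Using $\sigma\ge3$ and the bounds on $\xi_0$,
\[
\int_0^1\xi_0e^{\sigma t}A\,dt\le e^{(\sigma-3)t_*}\Big[\int_0^1(1-t)e^{3t}A\,dt+\int_0^{t_*}te^{3t}A\,dt\Big].
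\]
The first integral in the bracket equals $(2e^3-53)/81<-0.15$. The second is at most $t_*^2/2<0.07$, because $A(t)\le e^{-t}e^{-2t}$ on $[0,t_*]$. So $\xi_0$ contributes a negative amount, and \eqref{pars} fails. Restoring the time unit, we obtain the following result.

\begin{theorem}\label{th2}
For any network and any real gains $k_{1i}$, $k_{2i}$, the system \eqref{L1}--\eqref{L2} has a characteristic root with
\[
\re s\ge-\frac1{\tau_{\min}}\Big(1+2\frac{\tau_{\max}}{\tau_{\min}}\Big).
\]
In particular, if all RTTs equal $\tau$, the best decay rate achievable by \eqref{SF} lies between $1/(10\tau)$ and $3/\tau$, whatever the number of sources, their windows and their forward delays.
\end{theorem}

\section{GLOBAL STABILIZATION: DESIGN OF A CLIPPED AQM}

We return to \eqref{NL}, without freezing any delay. The operating point is called {\it globally asymptotically stable} if it is Lyapunov stable in the uniform norm and every solution exists for all $t\ge0$ and converges to it.

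Fix $0<\varepsilon<1/2$. We keep $p_i$ in the interval $I_i\subset(0,1)$ described by
\begin{equation}\label{clip}
p_i=\frac{2}{2+W_{i0}^2(1+v_i)^2},\qquad |v_i|\le\varepsilon .
\end{equation}
Let $\tilde v_i$ correspond to $\tilde p_i$, and put $V_i=W_{i0}(1+\tilde v_i)$. The window equation becomes
\begin{equation}\label{chase}
\dot w_i=\gamma_i(t)(\tilde v_i-w_i),\qquad
\gamma_i(t)=x_i(t-R_i(t))\frac{V_i+W_i}{W_i(2+V_i^2)}>0 .
\end{equation}
Let $\vartheta=\max_i\tau_i^f/T_i\in[0,1]$. To a solution we attach the following upper limits as $t\to\infty$:
\[
\bar w=\max_i\limsup|w_i|,\qquad \mu=\limsup|\dot q|,\qquad
\zeta=\max_i\limsup\Big|\frac{R_i\dot W_i}{W_i}\Big| .
\]
Two lemmas will be used. The first bounds the speed of the queue by the range of the windows and also by their speed. It applies to $\dot q$ the last-crossing argument familiar from scalar delay equations \cite{Wri55}, \cite{Kri91}.

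\begin{lemma}\label{queue}
Suppose that $p_i(t)\in I_i$ for all $i$ and $t$. Then the following hold.

(a) Every solution exists for all $t\ge0$ and is bounded, and $\bar w\le\varepsilon$. For large $t$, each $\gamma_i$ lies between two positive constants.

(b) With $\lambda=2\min\{\varepsilon,\zeta\}$,
\[
(1-\vartheta)\mu\le\lambda(1+\mu)\qquad\text{and}\qquad \mu\le\frac{\lambda+\sqrt{2\lambda}}{1-\lambda}.
\]

(c) For each $r>0$ there is $r'>0$, depending only on $r$, the network and the operating point, such that $\bar w+\mu\le r'$ implies $\limsup|u|\le r$.
\end{lemma}
\begin{proof}
(a) By \eqref{chase}, $w_i$ stays in the smallest interval containing $w_i(0)$ and $[-\varepsilon,\varepsilon]$. Thus $W_i$ is bounded above and away from zero, the derivatives are bounded, and the solution is global. Since $\dot q\ge-1$, we have $R_i(t-\tau_i^f)\ge q(t)$ for $t\ge\tau_i^f$. So $y(t)<0$ when $q(t)$ is large, and $q$ is bounded. The bounds on $\gamma_i$ follow, and then \eqref{chase} gives $\bar w\le\varepsilon$.

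(b) Let $M=\limsup\max\{\dot q,0\}$ and $m=\limsup\max\{-\dot q,0\}$. We claim that
\begin{equation}\label{Mm}
(1-\lambda)(1+M)\le1+\vartheta m,\qquad 1-\lambda\le(1-m)(1+\vartheta M).
\end{equation}
If $\varepsilon\le\zeta$, take a level $\nu\in(0,1)$ and $\Lambda=\frac{1+\varepsilon}{1-\varepsilon}$. If $\zeta<\varepsilon$, take $\nu\in(\zeta,1)$ and $\Lambda=e^\zeta$.

Let $t$ be large with $\dot q(t)>\nu$. Since $q$ is bounded, there is a last time $t_0<t$ with $y(t_0)=\nu$, and $t-t_0\le\sup q/\nu$. On $(t_0,t]$ we have $\dot q=y>\nu$. We show that
\begin{equation}\label{ratio}
x_i(t-\tau_i^f)\le\big(\Lambda(1+\vartheta m)+o(1)\big)\,x_i(t_0-\tau_i^f).
\end{equation}
Between the two instants in \eqref{ratio}, $q$ can decrease only before $t_0$, hence during a time at most $\tau_i^f\le\vartheta T_i$. As $R_i\ge T_i$, the quantity $1/R_i$ grows by a factor at most $1+\vartheta m+o(1)$. In the first case, $W_i$ grows by a factor at most $\Lambda+o(1)$ by (a). In the second case, $R_i\dot x_i/x_i=R_i\dot W_i/W_i-\dot q<0$ on $(t_0,t]$, so only the time before $t_0$ counts. During that time $W_i$ grows by a factor at most $e^{\vartheta\zeta}+o(1)$. This proves \eqref{ratio}. Summing it with the weights $\eta_i/C$ gives
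\[
1+M\le(1+\nu)\Lambda(1+\vartheta m),
\]
which also holds trivially if $M\le\nu$.

Now let $t$ be large with $\dot q(t)<-\nu$, so that $q(t)>0$. Let $(t_0,t]$ be the maximal interval of positive times ending at $t$ on which $y<-\nu$. There $q$ is nonincreasing, hence positive, hence $\dot q=y$. So $t-t_0$ is again bounded and $y(t_0)=-\nu$. The preceding argument, with increase and decrease exchanged, shows that $x_i(t_0-\tau_i^f)\le(\Lambda(1+\vartheta M)+o(1))\,x_i(t-\tau_i^f)$. Therefore
\[
1-\nu\le\Lambda(1-m)(1+\vartheta M).
\]
As $\nu$ decreases to $0$, respectively to $\zeta$, the limit of $(1-\nu)/\Lambda$ is at least $1-\lambda$. Since $1/(1+\nu)\ge1-\nu$, both inequalities in \eqref{Mm} follow.

If $\mu=M$, the first one gives $(1-\vartheta)\mu\le\lambda(1+\mu)$. If $\mu=m$, the second gives $m\le\lambda+\vartheta M$, hence $(1-\vartheta)\mu\le\lambda$. Finally, using $\vartheta\le1$, the two together give $(1-\lambda)^2\le1-m^2$. So $m\le\sqrt{2\lambda}$, while $M\le(m+\lambda)/(1-\lambda)$.

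(c) The function $\Psi(q)=C^{-1}\sum_i\eta_iW_{i0}/(T_i+q)$ is strictly decreasing and $\Psi(q_0)=1$. We have $|R_i(t)/R_i(t-\tau_i^f)-1|\le\mu+o(1)$. For $\mu<1$ it follows that
\[
(1-\bar w)(1-\mu)-o(1)\le\frac{1+y(t)}{\Psi(q(t))}\le(1+\bar w)(1+\mu)+o(1).
\]
Now $y\le\dot q\le\mu+o(1)$ and $\Psi(0)>1$. So if $\bar w+\mu$ is small, then $q>0$ for large $t$. In that case $|y|\le\mu+o(1)$, and $\limsup|\Psi(q)-1|=O(\bar w+\mu)$.
\end{proof}

The second lemma is the principle of linearized stability, with the rate kept. Put $h=4\tau_{\max}$ and $n(t)=\max_{[t-h,t]}|X|$.

\begin{lemma}\label{local}
Suppose that, near the operating point, each $p_i(t)$ is a smooth function of $x_i(t-\tau_i^f)$ and $q(t)$ with linearization \eqref{SF}, \eqref{gains}. Then the operating point is Lyapunov stable for \eqref{NL}, and every solution converging to it satisfies $X(t)=O(e^{-\sigma_\kappa t})$.
\end{lemma}
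\begin{proof}
If $n(t)$ is small, then $q>0$ and $R_i\le h/2$ on $[t-h,t]$. Hence $|\dot X(t')|=O(n(t))$ for $t'\in[t-h/2,t]$, $t'\ge0$. For $t\ge h/2$, replacing the delay $R_i(t)=\tau_i+u(t)$ by $\tau_i$ thus changes each delayed value by $O(n(t)^2)$. So $X$ solves \eqref{L1}--\eqref{L2} with a forcing term $O(n(t)^2)$.

By Theorem \ref{th1} and variation of constants, there are $c$ and $\sigma'>\sigma_\kappa$ such that
\[
n(t)\le ce^{-\sigma'(t-t_1)}n(t_1)+c\int_{t_1}^te^{-\sigma'(t-t')}n(t')^2dt'\qquad(t\ge t_1\ge h/2)
\]
as long as $n$ stays small. While $cn\le\sigma'-\sigma_\kappa$, Gronwall's inequality gives $n(t)\le cn(t_1)e^{-\sigma_\kappa(t-t_1)}$. If $n(t_1)$ is small enough, this bound therefore holds for all $t\ge t_1$. On $[0,h/2]$, the estimate $|\dot X|=O(n)$ gives $n(t)=O(n(0))$.
\end{proof}

\medskip\noindent{\it The clipped affine law.}
Let $\Pi_i$ be the projection onto $I_i$, and consider
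\begin{equation}\label{law1}
p_i(t)=\Pi_i\big(p_{i0}+k_{1i}\,\delta x_i(t-\tau_i^f)+k_{2i}\,\delta b(t)\big)
\end{equation}
with the gains \eqref{gains}. As in other designs with small saturations \cite{Tee92}, the clipping first brings the state close to the operating point. It may still be active there, and we handle it as a sector nonlinearity, in the manner of the circle criterion \cite{Zam66}. Below, $c$ denotes constants that depend on the network and the operating point, but not on $\varepsilon$, $\kappa$ or the solution.

Fix a small $n_0>0$. By Lemma \ref{queue}, there is $\varepsilon_0>0$ such that, for $\varepsilon\le\varepsilon_0$, every solution satisfies $n(t)\le n_0$ after some time $t_1\ge h$. The map $\Pi_i$ is $1$-Lipschitz and fixes $p_{i0}$. The expansion in the proof of Lemma \ref{local} therefore gives, for $t\ge t_1$,
\begin{equation}\label{lure}
\begin{aligned}
\tau_i\dot w_i&=-\alpha_iw_i-\phi_i+r_i,\qquad
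\dot u(t)=\sum_i\rho_i\Big(w_i-\frac u{\tau_i}\Big)(t-\tau_i^f)+r_0(t),\\
\phi_i&=S_i(\kappa E_i),\qquad
E_i(t)=w_i(t-\tau_i)+\frac1{\tau_i}\int_{t-\tau_i}^{t-\tau_i^b}\dot u(t')\,dt' .
\end{aligned}
\end{equation}
Here $|r(t)|\le cn(t)^2$, and $S_i$ is the projection onto the interval $(I_i-p_{i0})/\alpha_i$, which contains $0$.

Multiply $X$ by a smooth cutoff equal to $0$ before $t_1$ and to $1$ after $t_1+1$, and redefine $\phi$ and $r$ by \eqref{lure}. All signals then vanish before $t_1$, are locally bounded, and are unchanged after $t_2=t_1+1+h$. Let $\|\cdot\|$ be the norm of $L^2(-\infty,\bar t\,)$, with $\bar t>t_2$ arbitrary. By causality, frequency domain bounds apply to this norm.

With $z=s\tau_i$, the transfer function from $r_i-\phi_i$ to $w_i$ is $1/(z+\alpha_i)$. Hence
\begin{equation}\label{wb}
\|\tau_i\dot w_i\|\le\|\phi_i\|+\|r\|,\qquad \alpha_i\|w_i\|\le\|\phi_i\|+\|r\| .
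\end{equation}
Moreover, for real $\omega$,
\[
-\re\frac{e^{-j\omega}}{j\omega+\alpha_i}\le\re\frac{1-e^{-j\omega}}{j\omega+\alpha_i}\le1 ,
\]
so that $\langle\phi_i,w_i(\cdot-\tau_i)\rangle\le\|\phi_i\|^2+c\|\phi_i\|\|r\|$. The integral term of $E_i$ has norm at most $\theta_i\|\dot u\|\le\|\dot u\|$. Integrating the sector inequality $\phi_i^2\le\kappa\phi_iE_i$, we get
\begin{equation}\label{phib}
\|\phi_i\|\le\frac{\kappa}{1-\kappa}\|\dot u\|+c\|r\|\le\frac14\|\dot u\|+c\|r\| .
\end{equation}
For the queue, Laplace transforms give
\[
s\hat u=\frac1{Q(s)}\sum_i\frac{\rho_i}{\tau_i}e^{-s\tau_i^f}(\tau_is\hat w_i)+\frac{s}{Q(s)}\hat r_0 .
\]
By Lemma \ref{half}, $|Q(s)|\ge\frac3{10}\sum_i\rho_i/\tau_i$ in $\re s\ge0$. In particular $1/Q$ and $s/Q$ are bounded there. With \eqref{wb} and \eqref{phib},
\[
\|\dot u\|\le\frac{10}3\max_i\|\tau_i\dot w_i\|+c\|r\|\le\frac56\|\dot u\|+c\|r\| .
\]
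Thus $\|\dot u\|\le c\|r\|$. The same bound follows for $\phi_i$, $w_i$ and $\dot w_i$, and then for $u$ because $1/Q$ is bounded. Since $n(t)^2\le c\int_{t-h}^t(|X|^2+|\dot X|^2)$, we conclude that
\[
\int_{t_2}^{\bar t}n^2\le c\|r\|^2\le c\int_{t_1}^{t_2}|r|^2+cn_0^2\int_{t_2}^{\bar t}n^2 .
\]
If $n_0$ was chosen with $cn_0^2<1$, letting $\bar t\to\infty$ shows that $X$ is square integrable. Its derivative is bounded, so $X\to0$. Finally, $p_{i0}$ is interior to $I_i$, so Lemma \ref{local} applies. This establishes the following theorem.

\begin{theorem}\label{th3}
For any network with $0\le\tau_i^f\le T_i$ and any operating point, there is $\varepsilon_0>0$ with the following property. For $0<\varepsilon\le\varepsilon_0$, the law \eqref{law1} with the gains \eqref{gains} makes the operating point globally asymptotically stable for the nonlinear model \eqref{NL}. Every solution satisfies $X(t)=O(e^{-\sigma_\kappa t})$, where $\sigma_\kappa=1/(10\tau_{\max})$ for $\kappa=1/5$.
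\end{theorem}

\medskip\noindent{\it A law with an explicit clipping level.}
The number $\varepsilon_0$ depends on the network, and we have not estimated it. This drawback disappears if the router uses its estimate of the window without linearizing it. Let $\sat_\varepsilon$ be the projection onto $[-\varepsilon,\varepsilon]$, and define $p_i$ by \eqref{clip} with
\begin{equation}\label{law2}
v_i(t)=-\sat_\varepsilon\Big(\frac{\kappa}{\alpha_i}\Big[\frac{x_i(t-\tau_i^f)\,(T_i+q(t))}{W_{i0}}-1\Big]\Big).
\end{equation}
This law is memoryless and uses the same two measurements as \eqref{SF}. Since $dp_i/dv_i=-\alpha_i^2$ at $v_i=0$, its linearization is \eqref{SF}, \eqref{gains}. Assume that
\begin{equation}\label{cond}
0\le\kappa\le\frac15,\qquad 0<\varepsilon\le\frac{1-\vartheta}6,\qquad
\kappa(1+3\vartheta)<(1-\varepsilon)^6(1-\vartheta-4\varepsilon).
\end{equation}
The gain $\kappa/\alpha_i$ grows with the window, so we close the loop on speeds rather than on amplitudes. Take any solution and let $Z=\max_i\limsup|R_i\dot w_i|$, which is finite by Lemma \ref{queue}(a). We show that $Z=0$.

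Lemma \ref{queue}(b), with $\lambda\le2\varepsilon$ and $\lambda\le2\zeta\le2Z/(1-\varepsilon)$, gives
\begin{equation}\label{mu}
\mu\le\frac12,\qquad \frac{1+\mu}{1-\mu}\le\frac{1-\vartheta}{1-\vartheta-4\varepsilon},\qquad
\mu\le\frac{2(1+\mu)Z}{(1-\varepsilon)(1-\vartheta)} .
\end{equation}
Fix a source $i$, and put $g=\kappa/\alpha_i$ and $t^-=t-R_i(t)$. For $t'\in[t^-,t]$ we have $R_i(t')\ge R_i(t)-(\mu+o(1))(t-t')$. As $\mu\le1/2$, it follows that
\[
\limsup\frac{R_i(t)}{R_i(t^-)}\le\frac1{1-\mu},\qquad
\limsup\int_{t^-}^t\frac{dt'}{R_i(t')}\le\int_0^1\frac{da}{1-\mu a}\le1+\mu .
\]
Together with \eqref{chase} and $\bar w\le\varepsilon$, these bounds yield
\begin{gather}
\limsup R_i\gamma_i\le\frac{\alpha_i(1+\varepsilon)}{(1-\varepsilon)^3(1-\mu)},\label{gam}\\
\limsup|w_i(t)-w_i(t^-)|\le L:=(1+\mu)Z .\notag
\end{gather}
By \eqref{law2}, $\tilde v_i=-\sat_\varepsilon(gE)$, where
\[
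E(t)=(1+w_i(t^-))\frac{R_i(t^-+\tau_i^f)}{R_i(t^-)}-1 .
\]
With $B=(1+\varepsilon)\vartheta\mu$, we thus have
\[
\limsup|E(t)-w_i(t^-)|\le B,\qquad \limsup|E(t)-w_i(t)|\le B+L .
\]

Let $a>g(B+L)/(1+g)$. At any large time with $w_i\ge a$,
\[
\tilde v_i\le\max\{0,-gE\}\le\max\{0,\ g(B+L-a)\}+o(1),
\]
and the last maximum is smaller than $a$. By \eqref{chase} and Lemma \ref{queue}(a), $\dot w_i$ is then below a negative constant. So $w_i<a$ eventually, and symmetrically $w_i>-a$. Writing $\bar w_i=\limsup|w_i|$, we have shown that
\begin{equation}\label{wbar}
(1+g)\bar w_i\le g(B+L).
\end{equation}
Consequently
\[
\limsup|\tilde v_i-w_i|\le g(\bar w_i+B)+\bar w_i\le g(2B+L).
\]
Multiply this by \eqref{gam} and use $\alpha_ig=\kappa$. Taking the maximum over $i$ and applying \eqref{mu}, we find
\begin{align*}
Z&\le\frac{\kappa(1+\varepsilon)(2B+L)}{(1-\varepsilon)^3(1-\mu)}
\le\kappa\,\frac{(1+\varepsilon)^2}{(1-\varepsilon)^4}\cdot\frac{1+\mu}{1-\mu}\cdot\frac{1+3\vartheta}{1-\vartheta}\,Z\\
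&\le\frac{\kappa(1+3\vartheta)}{(1-\varepsilon)^6(1-\vartheta-4\varepsilon)}\,Z .
\end{align*}
By \eqref{cond}, $Z=0$. Then $\mu=0$ by \eqref{mu}, $\bar w=0$ by \eqref{wbar}, and $u\to0$ by Lemma \ref{queue}(c). With Lemma \ref{local}, this proves our last theorem.

\begin{theorem}\label{th4}
Let $\vartheta=\max_i\tau_i^f/T_i<1$, and let $\kappa$ and $\varepsilon$ satisfy \eqref{cond}. Then, for any number of sources, capacity and operating point, the law \eqref{clip}, \eqref{law2} makes the operating point globally asymptotically stable for \eqref{NL}. Every solution satisfies $X(t)=O(e^{-\sigma_\kappa t})$, with $\sigma_\kappa\ge\kappa/(2\tau_{\max})$.
\end{theorem}

Direct substitution shows that \eqref{cond} holds for
\[
(\kappa,\varepsilon)=\begin{cases}
(1/5,\ 1/20)&\text{if }\vartheta\le1/4,\\
(1/10,\ 1/25)&\text{if }\vartheta\le1/2,\\
\big((1-\vartheta)/7,\ (1-\vartheta)/10\big)&\text{for any }\vartheta<1.
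\end{cases}
\]
The case $\vartheta\le1/2$ covers all networks with symmetric propagation delays, because the router lies between each source and its receiver.

\begin{remark}
Once the target windows $W_{i0}$ are fixed, \eqref{law2} does not involve $N$, $\eta_i$ or $q_0$. Suppose that the numbers of sessions take other constant values, with $\sum_i\eta_iW_{i0}/T_i>C$. Then $\Psi(q_0)=1$ defines a new operating point, and Theorem \ref{th4} applies to it without retuning the router. The equilibrium queue length does change with the load.
\end{remark}

\section{NUMERICAL EXAMPLE}

The network of \cite{Ari09} has three sources with $10$ sessions each, $C=2500$ pkt/s and a target queue of $100$ packets. All sessions have the rate $x_{i0}=83.33$ pkt/s. Table \ref{tab} gives the gains \eqref{gains} for $\kappa=1/5$. The probabilities $p_{i0}$ are recomputed from the equilibrium relation, and they differ from the values printed in \cite{Ari09}.

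\begin{table}[h]
\centering
\caption{Operating point and gains for $\kappa=1/5$}\label{tab}
\begin{tabular}{|c|c|c|c|c|c|c|}
\hline
$i$&$\tau_i$ (ms)&$\tau_i^f$ (ms)&$W_{i0}$&$10^3p_{i0}$&$10^4k_{1i}$&$10^5k_{2i}$\\ \hline
1&150&25&12.50&12.64&3.79&8.43\\
2&250&50&20.83&4.59&2.29&3.06\\
3&350&75&29.17&2.35&1.64&1.56\\ \hline
\end{tabular}
\end{table}

Theorem \ref{th1} guarantees a decay rate above $0.285\,\mathrm{s}^{-1}$, whereas the open loop has a root at $-0.195\,\mathrm{s}^{-1}$. Here $\vartheta=75/310<1/4$, so Theorem \ref{th4} gives global stability with $\kappa=1/5$ and $\varepsilon=1/20$. Each drop probability may then move by about $10\%$ on either side of $p_{i0}$.

The benefit grows with the bandwidth. If the capacity, the rates and the target queue length are multiplied by $100$, this open-loop root moves to about $-0.002\,\mathrm{s}^{-1}$. The guaranteed closed-loop rate remains $0.285\,\mathrm{s}^{-1}$, and the same $\kappa$ and $\varepsilon$ remain valid.

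\section{CONCLUSION}

For a single router with heterogeneous TCP sources, the structured feedback of \cite{Ari09} can be tuned without solving a matrix inequality. The gains \eqref{gains} give the linearized model a time constant of at most ten times the largest RTT, and this order cannot be improved by other gains when the RTTs are equal. With sufficiently tight clipping, they also stabilize the nonlinear model globally, and the variant \eqref{law2} has an explicit clipping level when $\vartheta<1$.

The nonlinear rates are asymptotic: the constants in front of the exponentials depend on the solution and on the clipping. All results concern the fluid model with an unbounded buffer, and no packet-level simulation was carried out. Whether the affine law is globally stabilizing when it is clipped only to $[0,1]$ is left open.

\end{document}
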